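\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fac}[1]{[\![#1]\!]}
\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{proposition}{{\sc Proposition}}

\begin{document}

\begin{center}
{\Large Uniformly Valid Difference-in-Differences Intervals for Mixed Poisson Counts with a Sharp Lower Bound on Length}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent The double-robust difference-in-differences estimator of Li and Li (2019) for count outcomes requires parallel trend and one correct working model. We ask what precision remains when both requirements are dropped. We assume instead that the counts are independent Poisson given group and latent site rates, and that the treated-to-control density ratio of the covariates and rates has a known second-moment bound. Under moment conditions, with $n$ control sites and many more than $\sqrt n$ treated sites, we construct confidence intervals with asymptotically uniform coverage. They shrink to a point whenever a site's covariates and earlier rate determine its later rate. If a covariate is continuous and the density ratio is positive, no uniformly valid interval shrinks in any other case. Under the same two conditions, at negative binomial laws with a gamma factor shared by both periods, we prove that the smallest expected length is asymptotic to $cn^{-1/4}$. We find $c$ in closed form and attain it. The lower bound holds even if parallel trend is granted.

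\section{Introduction}

Difference-in-differences (DID) compares changes over time in a treated and a control group. In traffic safety research the units are road segments and the outcomes are crash counts. For this setting, Li and Li (2019) combined negative binomial regression with the weighting estimator of Abadie (2005). Under parallel trend, their double-robust (DR) estimator is consistent when either the propensity score model or the pair of outcome models is correct. Sant'Anna and Zhao (2020) established the local efficiency of estimators of this form. Li and Li also use the DR estimate as an informal diagnostic of the working models, and note that parallel trend is generally untestable and depends on the outcome scale. This raises the question of whether the data can bound the bias, so that an interval stays valid when all these assumptions fail and is still short in favorable cases.

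For general outcomes the known answers are negative. The bias of a DR estimator cannot be estimated uniformly consistently over unrestricted regression functions and propensity scores (Robins and Ritov, 1997). The assumption-lean tests of Liu, Mukherjee and Robins (2024) can therefore refute the justification of a Wald interval, but cannot confirm it. Sensitivity analysis relaxes parallel trend by extrapolating earlier trends (Rambachan and Roth, 2023) or by limiting the strength of omitted variables (Chernozhukov et al., 2021; Huang and Pimentel, 2025). The closest work is that of Wang et al.\ (2026), who bound the DID bias by a product of a selection factor and a trend factor. Neither factor is identified in their model, and the bounds have positive width when both are allowed to be positive.

In this paper we show that the answer changes for counts, and we determine by how much. Poisson noise has a known variance function. After subtracting it, the variation that remains among control sites limits what any misspecified model or omitted site characteristic can do. This leads to intervals that need only a bound on selection. Our main result, Proposition~\ref{p:sharp}, gives the shortest expected length of a uniformly valid interval, including the constant, at negative binomial laws with a persistent gamma site effect. The rate is $n^{-1/4}$. We also characterize the laws at which such an interval can shrink, and find how the rate depends on overlap.

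Several ingredients are borrowed. That low unit heterogeneity or irreducible randomness limits hidden bias was argued by Rosenbaum (2005) and Knaeble, Osting and Tshiaba (2023). The rate $n^{-1/4}$ is familiar from confidence balls with known noise variance (K.-C.\ Li, 1989; Baraud, 2004) and from finite mixtures (Chen, 1995). Our statistic is related to the overdispersion score of Tarone (1979), applied after conditioning on site totals as in Hausman, Hall and Griliches (1984). The lower bounds use the identity of Pratt (1961). To our knowledge, the intervals and the matching bounds for causal effects are new.

Section~\ref{s:did} sets up the model and constructs the intervals. Section~\ref{s:low} gives the lower bounds and shows when they are attained. Section~\ref{s:app} relates them to the rumble strip study, and Section~\ref{s:dis} discusses limitations. All proofs are in the Appendix.

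\section{Uniformly Valid Inference via Difference-in-Differences}\label{s:did}

\subsection{Causal Estimands}

A site has covariates $X\in\mathbb{R}^p$, a group label $G$, a before-period count $Y$, and potential after-period counts $Y'(0)$ and $Y'(1)$. Primes always denote the after period. We observe $(X,Y,Y')$, where $Y'=Y'(G)$, for independent random samples of $n$ control sites ($G=0$) and $m=m_n$ treated sites ($G=1$). Limits are taken as $n\to\infty$ with $m/\sqrt n\to\infty$, so the treated group may be comparatively small.

Write $\E_0$ and $\E_1$ for expectations in the two groups, and let
\[
\theta_1=\E_1[Y'(1)],\qquad \theta_0=\E_1[Y'(0)].
\]
The crash frequency difference (CFD) is $\theta_1-\theta_0$, and the crash modification factor (CMF) is $\theta_1/\theta_0$. Since $\theta_1$ is an observable mean, we concentrate on $\theta_0$.

\subsection{Assumptions}

Each site has unobserved rates $\Lambda,\Lambda'\ge0$ for its untreated counts. The rates may depend in any way on measured and unmeasured characteristics.

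\begin{assumption}[Poisson noise]\label{a:pois}
Given $(X,\Lambda,\Lambda',G)$, the counts $Y$ and $Y'(0)$ are independent Poisson variables with means $\Lambda$ and $\Lambda'$.
\end{assumption}

\begin{assumption}[Average overlap]\label{a:over}
The treated law of $(X,\Lambda,\Lambda')$ has a density $W$ with respect to the control law, and $\E_0W^2<\Gamma$ for a known constant $\Gamma>1$.
\end{assumption}

Assumption~\ref{a:pois} permits overdispersion, serial correlation, and selection on either rate. It excludes selection on the realized noise. In Assumption~\ref{a:over}, $W$ is proportional to the odds of treatment given covariates and rates, and $\E_0W^2-1$ is the $\chi^2$ imbalance between the groups. Fix a constant $K$, and let $\cP$ be the set of laws that satisfy both assumptions and
\begin{equation}\label{e:mom}
\E_0\exp\{(\Lambda+\Lambda')/K\}<2,\qquad \E_1[Y'(1)^2]<K .
\end{equation}
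Parallel trend is not imposed in $\cP$, on any scale.

Let $\cP_X\subset\cP$ be the submodel in which both rates are functions of $X$. In $\cP_X$ there is no unmeasured confounding, parallel trend holds given $X$, and the untreated counts follow Poisson regressions. Only the functional forms of the two means and of the propensity score are left open.

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. A sequence of closed intervals $C=C_n$ is \emph{honest} over a model if $\liminf_n\inf_P P\{\theta_0(P)\in C\}\ge1-\alpha$, with the infimum taken over that model. We write $|C|$ for the length, and call $X$ \emph{continuous} if its control law has no atoms. One continuous coordinate, such as segment length, is enough.

\begin{proposition}\label{p:hide}
Let $P\in\cP$ have continuous $X$. For all sample sizes and every interval $C$,
\[
P\{\theta_0(P)\in C\}\ \ge\ \inf_{Q\in\cP_X}Q\{\theta_0(Q)\in C\}.
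\]
\end{proposition}

Thus, once the working models are given up, protection against unmeasured confounding within $\cP$ costs nothing more. The proof hides the latent rates in the fine structure of $X$. Related devices appear in Robins and Ritov (1997), Shah and Peters (2020) and Barber (2020).

\subsection{Extant Methods: Double Robustness and Bias Bounds}

Let $\mathcal F(J,B)$ be the set of functions $\sum_{j=0}^J b_j(x)\lambda^j$ with measurable coefficients $|b_j|\le B$. For a polynomial $F$ in $(\Lambda,\Lambda')$ whose coefficients depend on $X$, let $\fac F$ be the statistic obtained by replacing $\Lambda^j\Lambda'^{\,k}$ with the product of falling factorials $(Y)_j(Y')_k$. Under Assumption~\ref{a:pois}, $\fac F$ is conditionally unbiased for $F$ at control sites. The same holds at treated sites if $F$ does not involve $\Lambda'$.

Take $g,w\in\mathcal F(J,B)$, where $g=g(X,\Lambda)$ is a working prediction of $\Lambda'$ and $w=w(X,\Lambda)$ is a working version of $W$. With $\hat\E_0$ and $\hat\E_1$ denoting sample means, define
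\[
\hat\theta_0=\hat\E_1\fac{g}+\hat\E_0\fac{w(\Lambda'-g)}.
\]
The DR estimator of Li and Li has this form, with $g=\Lambda+\hat\nu(X)-\hat\mu(X)$ and $w=(n/m)\hat e(X)/\{1-\hat e(X)\}$. Here $\hat\mu$ and $\hat\nu$ are the fitted before and after means, and $\hat e$ is the fitted propensity score. Because $\theta_0=\E_1g+\E_0[W(\Lambda'-g)]$, for fixed $g$ and $w$ we have
\begin{equation}\label{e:bias}
|\E\hat\theta_0-\theta_0|=\big|\E_0[(w-W)(\Lambda'-g)]\big|\le\big\{\E_0(W-w)^2\;\E_0(\Lambda'-g)^2\big\}^{1/2}.
\end{equation}
This is the usual product bound, which underlies both double robustness and the sensitivity analyses cited above.

\subsection{Dispersion-Based Confidence Intervals}

For counts, the second factor in \eqref{e:bias}, $V(g)=\E_0(\Lambda'-g)^2$, has the unbiased estimator
\[
\hat V=\hat\E_0\fac{(\Lambda'-g)^2}.
\]
For example, if $g=b_0(X)+b_1(X)\Lambda$, the summand is $(Y'-b_0-b_1Y)^2-Y'-b_1^2Y$, a squared residual less its Poisson part. Let $\hat\sigma$ be the sample standard deviation of the summands. The first factor in \eqref{e:bias} is at most $D(w)=\Gamma-\E_0W^2+\E_0(W-w)^2$, which has the unbiased estimator
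\[
\hat D=\Gamma-2\hat\E_1\fac w+\hat\E_0\fac{w^2}.
\]
Put $\ell_n=1/\log n$ and $\delta_n=n^{-1/8}\min(m,n)^{-1/4}$. Then $\delta_n=o(n^{-1/4})$ and $\delta_n\sqrt{\min(m,n)}\to\infty$. Our interval is
\begin{equation}\label{e:ci}
C(g,w)=\hat\theta_0\pm\left[\left\{(\hat D+\ell_n)_+\Big(\hat V+\frac{z\hat\sigma+\ell_n}{\sqrt n}\Big)_+\right\}^{1/2}+\delta_n\right].
\end{equation}

A propensity score model can be avoided altogether. List as $f_1,f_2,\ldots$ the polynomials in $\lambda$ whose coefficients are rational linear combinations of indicators of boxes in $\mathbb{R}^p$ with rational corners. For a sequence $k_n\to\infty$, set $C^*(g)=\bigcap_{j\le k_n}C(g,f_j)$.

\begin{proposition}\label{p:valid}
Fix $J$ and $B$. Let $g,w\in\mathcal F(J,B)$ be fixed or fitted on held-out sites. Then $C(g,w)$ is honest over $\cP$. So is $C^*(g)$, for a deterministic sequence $k_n$ that grows slowly enough.
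\end{proposition}

Neither working function has to be correct for this result. By \eqref{e:mom}, $\hat\E_1Y'$ is within $\delta_n$ of $\theta_1$ with probability tending to one uniformly. Honest intervals for $\theta_0$ and for the CFD therefore convert into each other at an added length of $2\delta_n$, and all length results below apply to the CFD as well. Taking ratios gives an honest confidence set for the CMF when $\theta_0>0$.

\section{Lower Bounds and Their Attainment}\label{s:low}

\subsection{Laws at Which an Honest Interval Can Shrink}

For $P\in\cP$, define
\[
V_P=\E_0[\V_0(\Lambda'\mid X,\Lambda)],\qquad \bar W=\E_0[W\mid X,\Lambda],\qquad D_P=\Gamma-\E_0\bar W^2,
\]
where $\V_0$ is the variance among controls.

\begin{proposition}\label{p:shrink}
(a) There is a single sequence of intervals, honest over $\cP$, such that $\limsup_n\E_P|C|\le2(V_PD_P)^{1/2}$ for every $P\in\cP$.

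(b) Let $P\in\cP$ have continuous $X$, $\bar W>0$ almost surely, and $V_P>0$. Then every sequence that is honest over $\cP_X$ has $\liminf_n\E_P|C|>0$.
\end{proposition}

The condition $V_P=0$ says that $\Lambda'$ is a function of $(X,\Lambda)$. It holds whenever $\psi(\Lambda')-\psi(\Lambda)$ is a function of $X$ for some strictly increasing $\psi$, that is, whenever site rates move in parallel on some scale. The analyst needs neither to assume this nor to know the scale.

Part (b) applies even when $W\equiv1$. A correct propensity score model is therefore not enough for an honest interval to shrink, and the symmetry of double robustness is lost. Part (b) also applies to negative binomial counts whose gamma factors are independent across periods, so correct marginal outcome models are not enough either.

\subsection{The Shortest Interval under the Negative Binomial Model}

Call $P$ a \emph{shared-gamma law} if $X$ is continuous, $W>0$ almost surely, and among controls
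\[
(\Lambda,\Lambda')=\big(U\mu(X),\,U\nu(X)\big).
\]
Here $\mu$ and $\nu$ are bounded away from zero and infinity, and $U$ is independent of $X$ and gamma distributed with mean one and shape $\phi\in(0,\infty)$. The control counts then follow the negative binomial model of Li and Li with a common dispersion parameter. The persistent site effect $U$ is the one used in empirical Bayes safety studies (Hauer, 1997). If $W$ depends on $X$ alone, parallel trend holds. We also allow $W$ to depend on $U$, so that treated sites may have higher baseline rates.

Let $\rho=\nu/\mu$, let $Z$ be standard normal, and put
\[
\sigma^2=2(1+1/\phi)\,\E_0\big[\nu(X)^2\{1+\rho(X)\}^2\big],\qquad \kappa_\alpha=\E\big[(Z+z)_+^{1/2}\big].
\]
For $\alpha=0.05$, $\kappa_\alpha\approx1.21$.

\begin{proposition}\label{p:sharp}
Let $P\in\cP$ be a shared-gamma law such that $\E_0W^r<\infty$ for some $r>2$.

(a) Every sequence that is honest over $\cP_X$, and hence every sequence that is honest over $\cP$, satisfies
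\begin{equation}\label{e:sharp}
\liminf_n\ n^{1/4}\,\E_P|C|\ \ge\ 2\kappa_\alpha\big\{\sigma\,(\Gamma-\E_0W^2)\big\}^{1/2}.
\end{equation}

(b) Let $\hat\rho$ be fitted on $o(n)$ held-out control sites, with $|\hat\rho|\le B$, and let $g=\hat\rho(X)\Lambda$. Then $C^*(g)$ is honest over $\cP$. If, under $P$,
\begin{equation}\label{e:rate}
\sqrt n\;\E\|\hat\rho-\rho\|^2\to0
\end{equation}
in the $L^2$ norm of the control law of $X$, then $n^{1/4}\E_P|C^*(g)|$ converges to the right side of \eqref{e:sharp}.
\end{proposition}

The fixed choice $\hat\rho=\rho$ satisfies \eqref{e:rate}, so the constant is exact at every such law. A fit to $n^{3/4}$ sites with the parametric rate of mean squared error also satisfies \eqref{e:rate}. One procedure is then optimal at all the laws in the proposition at which this rate holds, and it keeps its coverage at every other law in $\cP$. Only the ratio of the two mean functions has to be modeled.

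The lower bound splits sites into two hidden types. Each type moves a fraction of order $n^{-1/4}$ of its rate from one period to the other, in opposite directions. Among controls the first-order effects cancel, so the observed law changes by order $n^{-1/2}$. Treated sites favor one type, which moves $\theta_0$ by order $n^{-1/4}$. We rescale their site effects so that the law of their observed data does not change at all.

\subsection{The Role of Overlap}

Li and Li assume weak overlap, which requires only that a density ratio exist. To cover the range from that condition upward, replace $\E_0W^2<\Gamma$ by $\E_0W^q<\Gamma$, and denote the resulting models by $\cP^q$ and $\cP_X^q$. Since $\E_0W=1$, the case $q=1$ is weak overlap.

\begin{proposition}\label{p:q}
Let $1\le q<\infty$, and let $P\in\cP^q$ be a shared-gamma law such that $\E_0W^r<\infty$ for some $r>q$. Put
\[
\beta(q)=\min\Big\{\frac14,\ \frac{q-1}{2q}\Big\}.
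\]
Every sequence that is honest over $\cP^q_X$ has $\liminf_n n^{\beta(q)}\E_P|C|>0$. If $q>1$, some sequence that is honest over $\cP^q$ has $\E_P|C|=O(n^{-\beta(q)})$.
\end{proposition}

Under weak overlap alone, then, no honest interval shrinks at these laws. The second moment is the lowest one that yields the rate $n^{-1/4}$, and higher moments do not improve that rate.

\section{Implications for the Pennsylvania Rumble Strip Study}\label{s:app}

The totals reported by Li and Li indicate the size of the bound. Their $n=1{,}655$ control sites had 791 crashes in the before period and 757 in the after period. Suppose for illustration that $\mu=0.478$ and $\nu=0.457$ are constant and that $\phi=2.5$, the value in their simulations. Then $\sigma\approx1.50$, and the leading term of the optimal 95\% length is about $0.46\,(\Gamma-\E_0W^2)^{1/2}$ crashes per site. Their DR bootstrap interval for the CFD in total crashes has length $0.24$. This calculation is not a reanalysis of the site-level data, and the lower-order terms in \eqref{e:ci} are not negligible at this sample size.

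Li and Li suggest collecting longer before and after periods, and Proposition~\ref{p:sharp} quantifies the benefit. Multiplying both rates by a constant $L$ multiplies $\sigma$ and $\theta_0$ by $L$, so the leading term relative to $\theta_0$ is proportional to $L^{-1/2}n^{-1/4}$. As long as the site effect persists, doubling both periods is worth as much as quadrupling the control group.

\section{Discussion}\label{s:dis}

With mixed Poisson counts and a bound on average overlap, valid DID inference requires neither parallel trend nor a correct working model. At shared-gamma laws the price is a length of order $n^{-1/4}$, and no procedure can improve on the constant in \eqref{e:sharp}.

There are several limitations. First, our assumptions replace parallel trend and are not implied by it. Assumption~\ref{a:pois} fails if sites are selected because of an unlucky count in the before period. Second, $\Gamma$ must be supplied by the analyst, and intervals should be reported for a range of values. Proposition~\ref{p:q} shows that the bound cannot simply be removed. Third, our coverage guarantee is asymptotic. The sequences $\ell_n$, $\delta_n$ and $k_n$ were chosen for the proofs, and we have not studied finite-sample performance. Finally, the exact constant is proved only for shared-gamma laws with finite $\phi$. At a general law with $V_P=0$ we show that honest intervals can shrink, but do not determine the best rate.

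\section*{Appendix}

We write $P_0$ and $P_1$ for the control and treated laws. Whenever we modify a law, we generate the untreated counts by Assumption~\ref{a:pois}, and we generate $Y'(1)$ from its original treated conditional law given $(X,Y)$. A modification that preserves the treated law of $(X,\Lambda)$ therefore preserves the law of the observed treated data. All lower bounds use Pratt's identity, which follows from Fubini's theorem:
\begin{equation}\label{e:pratt}
\E_P|C|=\int P(\theta\in C)\,d\theta .
\end{equation}

\subsection*{Proof of Proposition \ref{p:hide}}

Under $P_0$, write $(\Lambda,\Lambda')=f(X,\zeta)$ with $\zeta$ uniform on $(0,1)$ and independent of $X$, and regard $W$ as a function of $(X,\zeta)$. Since $X$ has no atoms, there are nested partitions of $\mathbb{R}^p$ into $k=2,4,8,\ldots$ cells of control probability $1/k$. Assign an independent uniform variable to each cell, and let $\zeta_k(x)$ be the value on the cell that contains $x$. For integrable $F$,
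\begin{equation}\label{e:lln}
I_k(F):=\int F(x,\zeta_k(x))\,dP_0(x)\ \longrightarrow\ \E_0F(X,\zeta)\quad\text{in }L^1 .
\end{equation}
For bounded $F$ this holds because $I_k(F)$ has the stated mean and variance at most $\sup F^2/k$. The general case follows by truncation.

Put $c_k=I_k(W)$. Define a random law $P^k$ by keeping the control law of $X$, giving treated covariates the density $W(x,\zeta_k(x))/c_k$ with respect to it, and assigning the rates $f(x,\zeta_k(x))$. If $c_k=0$, use the density one. Under $P^k$, the target $\theta_0$, the second moment of the density ratio and the two moments in \eqref{e:mom} all have the form $I_k(F)/c_k^j$ when $c_k>0$. By \eqref{e:lln}, $c_k\to1$ and these four quantities converge in probability to their values under $P$. The inequalities that define $\cP$ are strict, so $P^k\in\cP_X$ with probability tending to one.

Let $\bar P^k$ be the law of the observed sample, averaged over the cell values. Take as dominating measure the product of control laws for the covariates and counting measures for the counts. The density of $\bar P^k$ is at least $\E[1\{c_k>0\}c_k^{-m}\Pi_k]$. Here $\Pi_k$ is the product of the count probabilities and the treated factors $W$, all evaluated at $(x_i,\zeta_k(x_i))$.

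For almost every sample, the $x_i$ lie in distinct cells for all large $k$. The $\zeta_k(x_i)$ are then independent uniforms. Hence the law of $\Pi_k$ does not depend on $k$, and its mean is the density of the sample under $P$. By Slutsky's and Fatou's lemmas, the lower limit of the density of $\bar P^k$ is at least the density under $P$. Scheff\'e's argument gives convergence in total variation.

For every $\epsilon>0$ it follows that
\[
P\{\mathrm{dist}(\theta_0(P),C)\le\epsilon\}=\lim_k\bar P^k\{\mathrm{dist}(\theta_0(P),C)\le\epsilon\}\ge\inf_{Q\in\cP_X}Q\{\theta_0(Q)\in C\}.
\]
Since $C$ is closed, letting $\epsilon\downarrow0$ proves the claim. With $W^q$ in place of $W^2$, the same proof applies to $\cP^q$ and $\cP_X^q$.

\subsection*{Proof of Proposition \ref{p:valid}}

Condition on the held-out sites. All bounds below are uniform in $P\in\cP$ and $g,w\in\mathcal F(J,B)$. By \eqref{e:mom}, each moment of the rates is bounded among controls. By Cauchy--Schwarz and Assumption~\ref{a:over}, it is also bounded among the treated. Each summand in $\hat\theta_0$, $\hat D$ and $\hat V$ is dominated by a fixed polynomial in the untreated counts, and so has bounded fourth moment.

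Let $\sigma_g^2$ be the variance of a summand of $\hat V$. By Chebyshev's inequality and $|\hat\sigma-\sigma_g|^2\le|\hat\sigma^2-\sigma_g^2|$, the events
\begin{equation}\label{e:easy}
|\hat\theta_0-\E\hat\theta_0|\le\delta_n,\qquad|\hat D-D(w)|\le\ell_n,\qquad z|\hat\sigma-\sigma_g|\le\ell_n
\end{equation}
have probability $1-o(1)$. Consider next the event
\begin{equation}\label{e:ucb}
V(g)\le\hat V+(z\hat\sigma+\ell_n)/\sqrt n .
\end{equation}
If $\sigma_g<\ell_n^2$, Chebyshev's inequality shows that it fails with probability at most $\ell_n^2$. If $\sigma_g\ge\ell_n^2$, the Berry--Esseen theorem shows that $V(g)\le\hat V+z\sigma_g/\sqrt n$ with probability at least $1-\alpha-O(\ell_n^{-6}n^{-1/2})$, and the last event in \eqref{e:easy} then gives \eqref{e:ucb}. When \eqref{e:easy} and \eqref{e:ucb} hold, \eqref{e:bias} implies $\theta_0\in C(g,w)$.

The event \eqref{e:ucb} does not involve $w$. For fixed $k$, the worst-case noncoverage of $\bigcap_{j\le k}C(g,f_j)$ is therefore at most $\alpha+\epsilon_n(k)$, where $\epsilon_n(k)\to0$. Choose $k_n\to\infty$ so slowly that $\epsilon_n(k_n)\to0$.

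\subsection*{Proof of Proposition \ref{p:shrink}}

We first show that the $f_j$ are dense among functions of $(X,\Lambda)$ in $L^2(P_0)$. Their closure is a linear space. Suppose that $H(X,\Lambda)$ is orthogonal to it. For each rational box $A$, the function $t\mapsto\E_0[H1_A(X)e^{t\Lambda}]$ is analytic on $\mathrm{Re}\,t<1/(2K)$ by \eqref{e:mom}, and all its derivatives vanish at zero. It is thus identically zero. Uniqueness of Fourier transforms and a monotone class argument give $H=0$. Consequently,
\begin{equation}\label{e:dense}
\inf_iV(f_i)=V_P,\qquad\inf_jD(f_j)=\Gamma-\E_0W^2+\E_0(W-\bar W)^2=D_P .
\end{equation}

(a) Intersect the intervals $C(f_i,f_j)$ for $i,j\le k$, each built with $\alpha/k^2$ in place of $\alpha$. For fixed $k$, the intersection is honest by Proposition~\ref{p:valid}. It remains honest if $k=k_n\to\infty$ slowly enough, and we may also require the normal quantile to be $o(\sqrt n)$. For fixed $i$ and $j$, Cauchy--Schwarz applied to \eqref{e:ci} gives $\limsup_n\E_P|C(f_i,f_j)|\le2\{V(f_i)D(f_j)\}^{1/2}$. The claim follows from \eqref{e:dense}.

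(b) Let $R=\Lambda'-\E_0[\Lambda'\mid X,\Lambda]$ and $H=\mathrm{sgn}(R)-\E_0[\mathrm{sgn}(R)\mid X,\Lambda]$. Replace $W$ by $W_t=\bar W(1+tH)$. For $|t|\le t_0$, with $t_0>0$ small, $W_t$ is a density and $\E_0W_t^2\le(1+t^2)\E_0\bar W^2<\Gamma$. The treated law of $(X,\Lambda)$ is unchanged, so the observed data have the same law as under $P$. The target becomes $\E_0[\bar W\Lambda']+t\,\E_0[\bar W|R|]$. Proposition~\ref{p:hide} and \eqref{e:pratt} yield
\[
\liminf_n\E_P|C|\ge2(1-\alpha)\,t_0\,\E_0[\bar W|R|]>0 .
\]

\subsection*{Proof of Proposition \ref{p:sharp}}

Under $P$ we have $\Lambda'=\rho\Lambda$. Thus $W$ is a function of $(X,\Lambda)$, or equivalently of $(X,U)$, and $D_P=\Gamma-\E_0W^2$. Define
\[
T=\fac{(\Lambda'-\rho\Lambda)^2}=(Y')_2-2\rho YY'+\rho^2(Y)_2,\qquad s=U\nu(1+\rho).
\]
We have $T=M^2-Q$, where $M=Y'-\rho Y$ and $Q=Y'+\rho^2Y$. Given $(X,U)$ at a control site, $M$ has mean zero, variance $\Lambda'+\rho^2\Lambda=s$, and fourth cumulant $k_4=\Lambda'+\rho^4\Lambda$. Conditionally, $\V(M^2)=2s^2+k_4$ and $\V(Q)=\mathrm{Cov}(M^2,Q)=k_4$. Therefore
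\begin{equation}\label{e:T}
\E_0T=0,\qquad\E_0T^2=2\E_0s^2=\sigma^2 .
\end{equation}
We prove (a) in four steps and then prove (b). Throughout, $\E_0$ refers to the unperturbed law.

\emph{Step 1: the alternatives.} For $\epsilon\in(0,1)$, let $\xi$ be independent of $(X,U)$ among controls. It equals $1/\epsilon$ with probability $\epsilon^2/(1+\epsilon^2)$ and $-\epsilon$ otherwise, so that $\E_0\xi=0$ and $\E_0\xi^2=1$. For $h$ near zero, assign the positive rates
\begin{equation}\label{e:alt}
\Lambda=U\mu\,(1-h\rho\xi),\qquad\Lambda'=U\nu\,(1+h\xi).
\end{equation}
Their sum does not depend on $h$.

Let $a=s\,1\{s\le W/\sqrt\epsilon\}$. Since $W>0$, we have $\E_0a^2\uparrow\sigma^2/2$ as $\epsilon\downarrow0$. Fix $\epsilon$ so small that $\epsilon D_P\le\E_0a^2$, and fix $t>0$ with $t^2\E_0a^2<D_P$. Then $t\sqrt\epsilon<1$, and so
\[
\tilde W=W+t\,a\,\xi
\]
is a nonnegative density with respect to the control law of $(X,U,\xi)$. For a treated site, draw $(X,\tilde U,\xi)$ from this density, set $U=\tilde U/c$ with $c=1-h\rho\xi$, and use the rates \eqref{e:alt}. Call the resulting law $P^h$.

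At treated sites $\Lambda=\tilde U\mu$, and $(X,\tilde U)$ has density $W$. The observed treated data therefore have exactly the same law under $P^h$ and $P$. Both moments in \eqref{e:mom} are unchanged.

\emph{Step 2: overlap and target.} Let $\gamma$ be the density of $U$ among controls. Under $P^h$, the treated-to-control density ratio of $(X,U,\xi)$ is $W_h=\tilde W(X,cU,\xi)\,c\gamma(cU)/\gamma(U)$. A change of variables gives, for $q\ge1$,
\begin{equation}\label{e:Wq}
\E_0W_h^q=\E_0\Big[\tilde W^q\big\{c^\phi e^{\phi U(1/c-1)}\big\}^{q-1}\Big].
\end{equation}
As $h\to0$, $c\to1$ uniformly. Moreover, $\tilde W$ has a finite moment of order above two and $U$ has an exponential moment. H\"older's inequality and dominated convergence give
\[
\E_0W_h^2\to\E_0\tilde W^2=\E_0W^2+t^2\E_0a^2<\Gamma .
\]
The density ratio of $(X,\Lambda,\Lambda')$ is a conditional expectation of $W_h$, so its second moment is no larger. Hence $P^h\in\cP$ for small $|h|$.

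The target is continuous in $h$. Because $(1+h\xi)/(1-h\rho\xi)=1+h(1+\rho)\xi+O(h^2)$ uniformly, and $as=a^2$,
\[
\theta_0(P^h)=\E_0\Big[\tilde W\,U\nu\,\frac{1+h\xi}{1-h\rho\xi}\Big]=\theta_0(P)+h\,t\,\E_0a^2+O(h^2).
\]
Fix $y\neq0$ and put $\vartheta_n=\theta_0(P)+yn^{-1/4}$. By the intermediate value theorem, for large $n$ there is $h_n$ such that $\theta_0(P^{h_n})=\vartheta_n$ and $n^{1/4}h_n\to y/(t\E_0a^2)$.

\emph{Step 3: the likelihood ratio.} Since \eqref{e:alt} preserves the total rate, it multiplies the Poisson probability of $(Y,Y')$ by $(1-h\rho\xi)^Y(1+h\xi)^{Y'}$. This factor does not involve $U$. The likelihood ratio for one observed control site is its average over $\xi$:
\[
L_h=\E_\xi\big[(1-h\rho\xi)^Y(1+h\xi)^{Y'}\big]=1+\tfrac12h^2T+r_h .
\]
With $S=Y+Y'$ and $b=\max(1,\sup\rho)/\epsilon$, the terms of degree three or more satisfy $|r_h|\le(b|h|S)^3e^{b|h|S}$. The count $S$ has an exponential moment, so $\E_0r_h^2=O(h^6)$. Also $\E_0r_h=0$, because $\E_0L_h=1$. Put
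\[
u=\lim_n\tfrac12\sigma\sqrt n\,h_n^2=\frac{\sigma y^2}{2t^2(\E_0a^2)^2},
\]
and let $\Delta_i$ be the value of $L_{h_n}-1$ at control site $i$. By \eqref{e:T} and $nh_n^6\to0$, under $P$ the sum $\sum_i\Delta_i$ converges in law to $uZ$, while $\sum_i\Delta_i^2\to u^2$ and $\max_i|\Delta_i|\to0$ in probability. The likelihood ratio of the whole sample, $\mathcal L_n=\prod_i(1+\Delta_i)$, thus converges in law to $\exp(uZ-u^2/2)$.

\emph{Step 4: from coverage to length.} Let $d=\exp(u^2/2-uz)$. For any events $A_n$,
\[
P^{h_n}(A_n)-d\,P(A_n)\le\E_P(\mathcal L_n-d)_+=1-\E_P\min(\mathcal L_n,d)\ \longrightarrow\ \Phi(z)-d\,\Phi(z-u).
\]
Take $A_n=\{\vartheta_n\in C\}$. Honesty over $\cP_X$ and Proposition~\ref{p:hide} give $\liminf_nP^{h_n}(A_n)\ge\Phi(z)$. Hence $\liminf_nP(\vartheta_n\in C)\ge\Phi(z-u)$.

The left side of this inequality depends on neither $t$ nor $\epsilon$. Letting $t^2\uparrow D_P/\E_0a^2$ and then $\epsilon\downarrow0$ sends $u$ to $y^2/(\sigma D_P)$. By \eqref{e:pratt} and Fatou's lemma,
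\[
\liminf_nn^{1/4}\E_P|C|\ge\int_{-\infty}^\infty\Phi\Big(z-\frac{y^2}{\sigma D_P}\Big)dy=2(\sigma D_P)^{1/2}\int_0^\infty\Pr(Z+z>v^2)\,dv .
\]
The last integral equals $\kappa_\alpha$, which proves (a).

\emph{Proof of (b).} Honesty follows from Proposition~\ref{p:valid}. Removing $o(n)$ sites does not affect the limits below. Let $\hat T=\fac{(\Lambda'-\hat\rho\Lambda)^2}$, so that
\[
\hat T-T=(\hat\rho-\rho)\{(\hat\rho+\rho)(Y)_2-2YY'\}.
\]
Each conditional moment of the control counts given $X$ is bounded. Given the held-out sites, both $\E_0\hat T=\E_0[(\hat\rho-\rho)^2\Lambda^2]$ and $\E_0(\hat T-T)^2$ are therefore at most a constant times $\|\hat\rho-\rho\|^2$. By \eqref{e:rate}, $\sqrt n(\hat V-\hat\E_0T)\to0$ and $\hat\sigma\to\sigma$ in $L^1$. For $w=f_j$ with $j$ fixed, $\hat D\to D(f_j)$ in $L^2$. The central limit theorem and $n^{1/4}\delta_n\to0$ now show that $n^{1/4}|C(g,f_j)|$ converges in law to $2\{D(f_j)\,\sigma\,(Z+z)_+\}^{1/2}$.

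The factor $(\hat D+\ell_n)_+$ is bounded in $L^2$, and $(\sqrt n\hat V+z\hat\sigma+\ell_n)_+$ is bounded in $L^1$. By H\"older's inequality, the square root of their product is bounded in $L^{4/3}$, so the means converge as well. Since $C^*(g)\subset C(g,f_j)$ for large $n$,
\[
\limsup_nn^{1/4}\E_P|C^*(g)|\le\inf_j2\kappa_\alpha\{\sigma D(f_j)\}^{1/2}=2\kappa_\alpha(\sigma D_P)^{1/2}
\]
by \eqref{e:dense}. Part (a) supplies the reverse inequality.

\subsection*{Proof of Proposition \ref{p:q}}

\emph{The case $q\ge2$.} Here $\cP^q\subset\cP$, so the upper bound follows from Proposition~\ref{p:sharp}(b). For the lower bound, use the alternatives $P^h$ with $t>0$ so small that $\E_0\tilde W^q<\Gamma$. By \eqref{e:Wq} and the moment of order $r>q$, they lie in $\cP^q$ for small $|h|$. Steps 3 and 4 give $\liminf_nP(\vartheta_n\in C)\ge\Phi(z-u)>0$ for every $y\ne0$. The claim follows from \eqref{e:pratt} and Fatou's lemma.

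\emph{Lower bound for $1\le q<2$.} Choose $w_0>0$ such that $A=\{U\le1,\ W\ge w_0\}$ has positive control probability. Let $Q$ be the law of $(X,\Lambda,0)$ under $P_0(\cdot\mid A)$. Put $\eta=n^{-1/2}$. For $0\le b\le y_0\eta^{1-1/q}$, give $(X,\Lambda,\Lambda')$ the control and treated laws
\[
(1-\eta)P_0+\eta Q\qquad\text{and}\qquad P_1-bP_0(\cdot\mid A)+bQ ,
\]
where $0<y_0\le w_0P_0(A)$ and $y_0^q<\Gamma-\E_0W^q$. The second measure is nonnegative and has the original treated marginal for $(X,\Lambda)$. Because $Q$ and $P_0$ are mutually singular, the $q$th moment of the new density ratio is at most
\[
(1-\eta)^{1-q}\E_0W^q+b^q\eta^{1-q}.
\]
For large $n$ this is below $\Gamma$, and \eqref{e:mom} still holds. The new target is $\theta_0(P)-b\,\E_0[\Lambda'\mid A]$.

On $A$, the conditional probability that $Y'=0$ under $P_0$ is at least $e^{-\sup\nu}$. The observed-data likelihood ratio of $Q$ to $P_0$ is therefore at most $c_1=e^{\sup\nu}/P_0(A)$. The likelihood ratio of the whole sample then has second moment at most $(1+c_1\eta^2)^n\le e^{c_1}$. By Proposition~\ref{p:hide} and Cauchy--Schwarz, under $P$ the interval contains each of the new targets with probability at least $(1-\alpha)^2e^{-c_1}-o(1)$, uniformly in $b$. These targets fill an interval of length proportional to $n^{-(q-1)/(2q)}$, and \eqref{e:pratt} gives the claim.

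\emph{Upper bound for $1<q<2$.} Let $q^*=q/(q-1)>2$, and take an integer $j\ge q^*/2$. Fix $g=\rho(X)\Lambda$, with $\rho$ taken from $P$, and put $R=\Lambda'-g$. Since $|R|^{q^*}\le R^2+R^{2j}$, H\"older's inequality gives, under every law in $\cP^q$,
\[
|\theta_0-\E_1g|=|\E_0[WR]|\le\Gamma^{1/q}\{\E_0(R^2+R^{2j})\}^{1/q^*}.
\]
Let $\bar V$ be the right side of \eqref{e:ucb}, computed from the summands $\fac{R^2+R^{2j}}$. Use the interval
\[
\hat\E_1\fac g\pm\big(\Gamma^{1/q}\,\bar V_+^{1/q^*}+\delta_n\big).
\]
H\"older's inequality bounds the treated moments of the rates uniformly over $\cP^q$, so the proof of Proposition~\ref{p:valid} shows that this interval is honest. Under $P$ we have $R=0$, and hence $\E_P\bar V_+=O(n^{-1/2})$. By Jensen's inequality and $\delta_n=o(n^{-1/4})$, the expected length is $O(n^{-1/(2q^*)})=O(n^{-\beta(q)})$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

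Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{Review of Economic Studies} 72, 1--19.

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Annals of Statistics} 32, 528--551.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? arXiv:2004.09477.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2021). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

Hauer, E. (1997). \emph{Observational Before-After Studies in Road Safety}. Pergamon.

Hausman, J., Hall, B. H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents--R\&D relationship. \emph{Econometrica} 52, 909--938.

Huang, M. and Pimentel, S. D. (2025). Variance-based sensitivity analysis for weighting estimators results in more informative bounds. \emph{Biometrika} 112.

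Knaeble, B., Osting, B. and Tshiaba, P. (2023). An asymptotic threshold of sufficient randomness for causal inference. \emph{Stat} 12.

Li, F. and Li, F. (2019). Double-robust estimation in difference-in-differences with an application to traffic safety evaluation. arXiv:1901.02152.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

Liu, L., Mukherjee, R. and Robins, J. M. (2024). Assumption-lean falsification tests of rate double-robustness of double-machine-learning estimators. \emph{Journal of Econometrics} 240. arXiv:2306.10590.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90, 2555--2591.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

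Rosenbaum, P. R. (2005). Heterogeneity and causality: unit heterogeneity and design sensitivity in observational studies. \emph{The American Statistician} 59, 147--152.

Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

Tarone, R. E. (1979). Testing the goodness of fit of the binomial distribution. \emph{Biometrika} 66, 585--590.

Wang, J., Sant'Anna, P. H. C., Chernozhukov, V. and Cinelli, C. (2026). Omitted variable bias in difference-in-differences designs. arXiv:2609.19386.
\par}

\end{document}
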